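\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Composite confidence intervals for the tail index under serial dependence and i.i.d.\ right censoring: a sharp mixing condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for the tail index $\alpha$ are studied when a stationary, strongly mixing sequence is right-censored by an independent i.i.d.\ sequence with tail index $\beta>0$. Likelihood ratio, Jeffreys posterior and empirical likelihood intervals are computed as if the data were independent. For continuous regularly varying marginals and a sample fraction with negligible bias, we give a necessary and sufficient condition on a mixing rate for these intervals to have nominal limiting coverage for every sequence obeying that rate. For power tails and a rate of order $j^{-s}$ with $s>1$, the condition is $s>\alpha/\beta$. No separate assumption on the clustering of extremes is needed. When $\alpha>\beta$, an example at the critical exponent has an explicit limiting coverage, which can be arbitrarily small. Finally, for every mixing rate, we find the order of the minimax length of a confidence interval over a second-order Pareto class. For power tails, no method retains the independent-data rate below the critical exponent.
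\end{abstract}

\section{Introduction}

The tail index governs the frequency of very large values of a heavy-tailed variable, and its estimation is a basic problem of extreme value theory \citep{dHF}. Two complications are common in applications. Large values may be censored, as when an insurance claim exceeds a policy limit. They may also come in clusters, as when many claims are caused by one disaster.

These complications have largely separate literatures. For independent censored data, estimators were developed by \citet{Bei07}, \citet{Ein08}, \citet{Bra15} and \citet{Ame16}. Recent extensions concern heteroscedastic and multivariate extremes \citep{BH26,Bla26}. \citet{Ame24} proposed likelihood ratio, Bayesian and composite likelihood intervals, again for independent data. For dependent data without censoring, the Hill estimator is asymptotically normal under mixing and further conditions on the joint tails, and its variance depends on the clusters \citep{Hsi91,Dre00,Roo09}. A likelihood that ignores dependence is then only a composite likelihood \citep{Lin88}. It ordinarily has to be adjusted before it yields valid confidence or credible intervals \citep{CB07,Pau11,Rib12}. Serial covariances also enter the limit law of the Kaplan--Meier estimator \citep{Cai98}.

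The intervals of \citet{Ame24} contain no such adjustment. We ask how far their independence assumption can nevertheless be relaxed. Without censoring, even $1$-dependence is too much (Example 01 below). With i.i.d.\ heavy-tailed censoring the answer changes. A large value appears in the observed tail only if its own censoring variable is also large, so censoring thins the clusters. That strong thinning produces Poisson-type limits is classical \citep{Kal75}. The question here is how much dependence this thinning removes at the scale of the central limit theorem.

For continuous regularly varying marginals and negligible bias, we answer it with a necessary and sufficient condition on an arbitrary mixing rate. We also prove a lower bound, with a matching upper bound, for the length of any interval that is valid over a second-order Pareto class. The closest earlier lower bounds known to us are for independent, uncensored data \citep{HW84,Dre01,CK15}. Our counterexamples use storm processes of the kind found in \citet{Sch02}. The idea of letting a process stay longer at its more extreme values comes from the optimality example of \citet{DMR94} for the central limit theorem.

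Section \ref{sec2} defines the intervals. Section \ref{sec3} gives the mixing condition and the example at the critical rate, and Section \ref{sec4} gives the lower bound. Two illustrations follow in Section \ref{sec5} and open questions in Section \ref{sec6}. All proofs are in the appendix.

\section{Confidence intervals for the tail index}\label{sec2}

\textbf{Framework and notation.} Let $F$ and $G$ be continuous distribution functions on $(0,\infty)$. We assume that $\bar F=1-F$ and $\bar G=1-G$ are regularly varying with indices $-\alpha$ and $-\beta$, where $\alpha,\beta>0$. Put $\bar H=\bar F\bar G$ and $p=\alpha/(\alpha+\beta)$. We speak of \emph{power tails} if $\bar F(x)\asymp x^{-\alpha}$ and $\bar G(x)\asymp x^{-\beta}$ as $x\to\infty$, where $\asymp$ means that the ratio stays between two positive constants.

Let $\mathbf X=(X_i)_{i\in\mathbb Z}$ be strictly stationary with marginal $F$. Let $(Y_i)$ be i.i.d.\ with law $G$ and independent of $\mathbf X$. We observe
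\[
Z_i=\min(X_i,Y_i),\qquad \delta_i=\ind\{X_i\le Y_i\},\qquad 1\le i\le n .
\]
A \emph{mixing rate} is a sequence $\mathbf a=(a_j)_{j\ge0}$ with $1=a_0\ge a_1\ge\cdots$ and $a_j\to0$. We write $\mathcal M(F,\mathbf a)$ for the set of laws of stationary sequences with marginal $F$ such that, for every $j\ge1$,
\begin{equation}\label{mix}
\sup\big\{|\PP(A_1\cap A_2)-\PP(A_1)\PP(A_2)|:\ A_1\in\sigma(X_i,i\le0),\ A_2\in\sigma(X_i,i\ge j)\big\}\le a_j .
\end{equation}

Let $k=k_n$ be the number of upper order statistics used, and let $u_n$ satisfy $n\bar H(u_n)=k$. We assume
\begin{equation}\label{bias}
k\to\infty,\qquad \frac kn\to0,\qquad \sqrt k\,b(u_n/2)\to0,\qquad\text{where}\quad b(u)=\sup_{z\ge1}\Big|\frac{\bar F(uz)}{\bar F(u)}-z^{-\alpha}\Big| .
\end{equation}
If $F$ satisfies the usual second-order condition with auxiliary function $A$, the last requirement follows from $\sqrt k\,A(1/\bar F(u_n))\to0$ \citep[Theorem 2.3.9]{dHF}. No second-order condition is placed on $G$.

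\medskip\noindent\textbf{The intervals.} Let $Z_{n,1}\le\dots\le Z_{n,n}$ be the order statistics, and let $\delta_{[i]}$ be the concomitant of $Z_{n,i}$. Put
\[
V_i=\log\frac{Z_{n,n-i+1}}{Z_{n,n-k}},\qquad D_k=\sum_{i=1}^k\delta_{[n-i+1]},\qquad T_k=\sum_{i=1}^kV_i,\qquad \hat\alpha=\frac{D_k}{T_k}.
\]
The product of the marginal Pareto likelihoods at a candidate value $\alpha'$ is proportional to $(\alpha')^{D_k}e^{-\alpha'T_k}$. Let $\Phi$ be the standard normal distribution function and let $z_\theta=\Phi^{-1}(1-\theta/2)$. We consider three intervals of nominal level $1-\theta$, defined arbitrarily if $D_kT_k=0$.

\begin{itemize}
\item The likelihood ratio interval is $I_{ML}=\{\alpha':R(\alpha')\le z_\theta^2\}$, where
\[
R(\alpha')=2D_k\{\alpha'/\hat\alpha-1-\log(\alpha'/\hat\alpha)\}.
\]
\item The Bayesian interval $I_B$ is the highest posterior density interval under the Jeffreys prior $1/\alpha'$. The posterior is the gamma law with shape $D_k$ and rate $T_k$.
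\item The empirical likelihood interval is $I_{EL}=\{\alpha':\ell(\alpha')\le z_\theta^2\}$, where
\[
\ell(\alpha')=\inf\Big\{-2\sum_{i=1}^k\log(kw_i):\ w_i>0,\ \sum_{i=1}^kw_i=1,\ \sum_{i=1}^kw_i(\delta_{[n-i+1]}-\alpha'V_i)=0\Big\}.
\]
\end{itemize}

The first two are those of \citet{Ame24}. In the third, the constraint says that their weighted posterior mean $\sum w_i\delta_{[n-i+1]}/\sum w_iV_i$ equals $\alpha'$. The constraint printed in that paper averages the reciprocals $1/V_i$ instead. These have infinite mean in the Pareto model, and our results do not concern that version.

\section{Coverage under serial dependence and random right censoring}\label{sec3}

Define
\begin{equation}\label{Delta}
m_n=\Big\lceil\frac{\sqrt k}{\bar G(u_n)}\Big\rceil,\qquad 
\Delta_n=\bar G(u_n)\sum_{j=0}^{m_n-1}\min\Big\{1,\frac{a_j}{\bar F(u_n)}\Big\}.
\end{equation}
Informally, the sum is the largest mean size that the rate $\mathbf a$ allows for the cluster around an exceedance of $u_n$. Each member of the cluster stays above $u_n$ after censoring with probability $\bar G(u_n)$. The sum stops at $m_n$ because one cluster of that size already moves $\hat\alpha$ by about a standard error.

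\begin{theorem}\label{th1}
In the framework of Section \ref{sec2}, assume \eqref{bias} and let $\mathbf a$ be any mixing rate.
\begin{enumerate}
\item[(i)] If $\Delta_n\to0$, then for every $\theta\in(0,1)$ and $I\in\{I_{ML},I_B,I_{EL}\}$,
\[
\sup_{\PP\in\mathcal M(F,\mathbf a)}\big|\PP(\alpha\in I)-(1-\theta)\big|\to0 .
\]
Moreover $\sqrt k(\hat\alpha-\alpha)\xrightarrow{\mathcal D}\mathcal N(0,\alpha^2/p)$ under every $\PP\in\mathcal M(F,\mathbf a)$.
\item[(ii)] If $\Delta_n\not\to0$, there is a law $\PP\in\mathcal M(F,\mathbf a)$, not depending on $n$, such that for every $\theta\in(0,1)$ and $I\in\{I_{ML},I_B,I_{EL}\}$,
\[
\liminf_{n\to\infty}\PP(\alpha\in I)<1-\theta .
\]
\end{enumerate}
\end{theorem}

The variance in (i) is the one for independent data. The joint tails of $\mathbf X$ are not assumed to have any limit.

\begin{corollary}\label{cor1}
Let $k\to\infty$ and $k/n\to0$.
\begin{enumerate}
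\item[(i)] If $a_j=O(j^{-s})$ for some $s>\max(1,\alpha/\beta)$, then $\Delta_n\to0$. This includes all geometric rates.
\item[(ii)] For power tails and $a_j\asymp j^{-s}$ with $s>0$, we have $\Delta_n\to0$ if and only if $s>\alpha/\beta$ and one of the following holds:
\[
s>1;\qquad s=1\ \text{ and }\ \log k=o\big((n/k)^{1-2p}\big);\qquad s<1\ \text{ and }\ k=o\Big(n^{\frac{2(s\beta-\alpha)}{(1+s)(\beta-\alpha)}}\Big).
\]
\end{enumerate}
\end{corollary}

The critical exponent $\alpha/\beta=p/(1-p)$ is the odds that an extreme observation is uncensored. Heavier censoring therefore permits stronger dependence. When $p<1/2$, the mixing coefficients need not even be summable.

\medskip\noindent\textbf{Storm processes.} Let $\mu$ be the measure on $\mathcal X=\{x:F(x)>0\}$ with $\mu(x,\infty)=\bar\mu(x):=-\log F(x)$. Let $\Lambda$ be a measure on $\mathcal X\times\{1,2,\dots\}$ with first marginal $\mu$. Consider a Poisson process of points $(t,x,d)$ whose intensity is the product of counting measure on $\mathbb Z$ and $d^{-1}\Lambda$. Such a point is a \emph{storm} of level $x$ and duration $d$, and it covers the times $t,\dots,t+d-1$. Define
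\begin{equation}\label{storm}
X_i=\text{the largest level of a storm covering } i .
\end{equation}
This sequence is stationary with marginal $F$ (Lemma \ref{lem3}). If $\Lambda$ is carried by the graph $d=L(x)$, we call $L$ the \emph{duration function}.

\begin{theorem}\label{th2}
In the framework of Section \ref{sec2}, assume \eqref{bias} and $\alpha>\beta$. For $\lambda>0$, let $\mathbf X$ be the storm process with duration function $L(x)=\lceil\lambda/\bar G(x)\rceil$. Then
\[
\sqrt k(\hat\alpha-\alpha)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{\alpha^2\sigma^2}p\Big),\qquad \sigma^2=1+\frac{\lambda}{2p-1},
\]
and the coverage of each of $I_{ML}$, $I_B$ and $I_{EL}$ tends to $2\Phi(z_\theta/\sigma)-1$. For power tails, the mixing coefficients of $\mathbf X$ are $O(j^{-\alpha/\beta})$.
\end{theorem}

As $\lambda$ varies, the limiting coverage takes every value in $(0,1-\theta)$.

\section{Lower bound for the length of any confidence interval}\label{sec4}

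One may hope to repair the intervals when $\Delta_n\not\to0$, for instance by declustering or by other weights. We now bound what any such method can achieve.

Fix $\alpha_0,\tau,B>0$. Let $\mathcal F$ be the class of continuous distribution functions with $F(1)=0$ such that, for some $\alpha\in[\alpha_0/2,\alpha_0]$ and $c\in[1/2,2]$,
\[
\big|c^{-1}x^\alpha\bar F(x)-1\big|\le Bx^{-\tau}\qquad\text{for all }x\ge1 .
\]
Let $\mathcal P=\bigcup_{F\in\mathcal F}\mathcal M(F,\mathbf a)$, and keep $G$ fixed. The minimax length is
\[
\mathcal L_n=\inf_I\ \sup_{\PP\in\mathcal P}\E|I| .
\]
Here the infimum runs over all intervals based on $(Z_i,\delta_i)_{i\le n}$ that have coverage at least $1-\theta$ throughout $\mathcal P$. They may depend on $G$, $\mathbf a$, $\alpha_0$, $\tau$ and $B$. For $u>1$ put
\begin{equation}\label{nstar}
M(u)=\sum_{j\ge0:\ a_j>u^{-\alpha_0-\tau}}\min\{1,a_ju^{\alpha_0}\},\qquad 
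n^*(u)=u^{\alpha_0+2\tau}\Big\{\frac1{\bar G(u)}+M(u)\Big\}.
\end{equation}

\begin{theorem}\label{th3}
Let $G$ be as in Section \ref{sec2}, let $\mathbf a$ be any mixing rate, and let $0<\theta<1/2$. Then, as $n\to\infty$,
\[
\mathcal L_n\asymp t_n^{-\tau},\qquad\text{where } t_n=\sup\{u>1:n^*(u)\le n\}.
\]
\end{theorem}

Thus $n^*(u)$ is the sample size at which a length of order $u^{-\tau}$ becomes possible. The cost $1/\bar G$ of censoring and the cost $M$ of dependence enter it as a sum, so only the larger one affects the rate.

\begin{corollary}\label{cor2}
In Theorem \ref{th3}, let $\bar G(x)\asymp x^{-\beta}$ and $a_j\asymp j^{-s}$ with $s>0$. Then
\[
\mathcal L_n\asymp n^{-\tau/(\alpha_0+\beta^*+2\tau)},\qquad \beta^*=\max\Big\{\beta,\ \frac{\alpha_0}s,\ \frac{\alpha_0+\tau}s-\tau\Big\},
\]
except that $n$ is replaced by $n/\log n$ when $s=1$ and $\beta\le\alpha_0$.
\end{corollary}

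For independent data ($a_1=0$), Theorem \ref{th3} gives the same formula with $\beta^*=\beta$. That rate is retained for $s>s^*$ and lost by a power of $n$ for $s<s^*$, where
\[
s^*=\max\Big\{\frac{\alpha_0}{\beta},\ \frac{\alpha_0+\tau}{\beta+\tau}\Big\}.
\]
When $\alpha_0\ge\beta$ we have $s^*=\alpha_0/\beta$. In that case the exponent below which the unadjusted intervals can lose their coverage is also the exponent below which every valid interval loses its rate.

\section{Examples}\label{sec5}

The numbers in this section are values of limit formulas. No simulation is involved.

\medskip\noindent\textbf{Example 01.} Let $X_i$ be the maximum of the $i$th and $(i-1)$th terms of an i.i.d.\ Fr\'echet sequence. This sequence is $1$-dependent, and its large values come in pairs. Without censoring, the asymptotic variance of the Hill estimator is doubled \citep{Hsi91,Dre00}, so a nominal $95\%$ interval has limiting coverage $2\Phi(1.96/\sqrt2)-1\approx0.83$. With censoring of any index $\beta>0$, we may take $a_j=0$ for $j\ge2$. Then $\Delta_n\le2\bar G(u_n)\to0$, and under \eqref{bias} the limiting coverage is $0.95$.

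\medskip\noindent\textbf{Example 02.} Take the marginals of the first simulation design of \citet{Ame24}: $F$ is generalized Pareto with $\alpha=1.25$ and $G$ is Fr\'echet. Under \eqref{bias}, any mixing exponent above $\alpha/\beta$ guarantees limiting coverage $0.95$. The table gives the limit at the critical exponent for the process of Theorem \ref{th2} with $\lambda=1$.

\begin{center}
\begin{tabular}{ccccc}
\hline
$\beta$ & $p$ & $\alpha/\beta$ & $\sigma^2$ & limiting coverage\\
\hline
0.05 & 0.96 & 25 & 2.08 & 0.83\\
0.1 & 0.93 & 12.5 & 2.17 & 0.82\\
0.5 & 0.71 & 2.5 & 3.33 & 0.72\\
1 & 0.56 & 1.25 & 10 & 0.46\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and perspectives}\label{sec6}

Under i.i.d.\ heavy-tailed censoring and negligible bias, the three intervals need no correction for dependence over a mixing class exactly when $\Delta_n\to0$. Theorem \ref{th3} gives the best order of length over a second-order Pareto class, on either side of this condition.

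The results are asymptotic. Since $\Delta_n\ge\bar G(u_n)$, the protection given by censoring may be weak in moderate samples when $\beta$ is small. The independence of the censoring variables is used throughout, and we have not treated two dependent sequences. The interval that attains the rate in Theorem \ref{th3} uses the constants of the class, and we leave adaptation to an unknown mixing rate open.

\section{Appendix: Proofs of the theorems and corollaries}

The letter $C$ denotes constants that do not depend on $n$ or $u$. Asymptotic inequalities are meant for large $n$ or $u$. We use Potter's bounds and Karamata's theorem in their standard forms \citep[Appendix B]{dHF}.

\subsection{Preliminaries}

Define
\[
\psi^N_u(x,y)=\ind\{x\wedge y>u\},\qquad \psi^D_u(x,y)=\ind\{u<x\le y\},\qquad \psi^T_u(x,y)=\log^+\frac{x\wedge y}u,
\]
and $\psi_u=\psi^D_u-\alpha\psi^T_u$. Let $N(u)$, $D(u)$, $T(u)$ and $S(u)$ be the sums of these four functions over $(X_i,Y_i)$, $i\le n$. For a function $\varphi(x,y)$, write $\E\varphi=\E\varphi(X_1,Y_1)$ and $\varphi^\circ(x)=\E\varphi(x,Y_1)$.

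Let $\varphi$ be the $r$th power of $\psi^N_u$, $\psi^D_u$, $\psi^T_u$ or $|\psi_u|$, for a fixed $r\ge1$. Then $\varphi\le C\ind\{x\wedge y>u\}(1+\log^+(y/u))^r$, and Potter's bounds give
\begin{equation}\label{dom}
0\le\varphi^\circ\le C\bar G(u)\ind_{(u,\infty)},\qquad \E\varphi\le C\bar H(u).
\end{equation}
Given $Z_1>u$, the ratios $X_1/u$ and $Y_1/u$ are independent and converge in law to Pareto variables. Hence $\delta_1$ and $\alpha\log(Z_1/u)$ converge jointly to a Bernoulli variable and an independent exponential variable, both of mean $p$. By \eqref{dom} the moments converge too, so
\begin{equation}\label{mom}
\E\psi^D_u\sim p\bar H(u),\qquad \E\psi_u^2\sim\{p(1-p)+p^2\}\bar H(u)=p\bar H(u).
\end{equation}

For $z>1$ put
\[
h_u(z)=\frac{\psi_u^\circ(uz)}{\bar G(u)}=\frac{\bar G(uz)}{\bar G(u)}-\alpha\int_1^z\frac{\bar G(uy)}{\bar G(u)}\frac{\mathrm dy}{y}.
\]
This function is continuous, nonincreasing and bounded uniformly in large $u$. It converges locally uniformly to
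\[
h(z)=(1+\alpha/\beta)z^{-\beta}-\alpha/\beta .
\]
By Fubini's theorem, $\int_1^\infty h_u(z)\alpha z^{-\alpha-1}\dd z=0$. Integration by parts therefore gives
\begin{equation}\label{biasbound}
|\E\psi_u|=\bar H(u)\Big|\int_1^\infty\Big(\frac{\bar F(uz)}{\bar F(u)}-z^{-\alpha}\Big)\dd h_u(z)\Big|\le C\bar H(u)b(u).
\end{equation}
For $u\le v\le4u$ and $b(u)<4^{-\alpha}$, the definition of $b$ gives $b(v)\le2b(u)/(4^{-\alpha}-b(u))$. So \eqref{bias} implies
\begin{equation}\label{nobias}
\E S(v_n)=o(\sqrt k)\qquad\text{whenever }v_n\sim u_n .
\end{equation}

The first lemma is a blocking argument of a standard kind; see \citet{Rio17} for related inequalities.

\begin{lemma}\label{lem1}
Let $\PP\in\mathcal M(F,\mathbf a)$, $|f|\le1$ and $\PP(f(X_1)\ne0)\le q\le1$. For all $n,m\ge1$,
\[
\E\Big|\sum_{i=1}^n\{f(X_i)-\E f(X_1)\}\Big|\le4\Big(n\sum_{j=0}^{m-1}q\wedge a_j\Big)^{1/2}+4n(q\wedge a_m).
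\]
\end{lemma}

\begin{proof}
Let $|\xi|\le1$ be measurable with respect to $\sigma(X_t,t\le i-j)$, where $j\ge0$. The inequality of \citet{Ibr62} bounds $|\Cov(\xi,f(X_i))|$ by $4a_j$. This covariance is also at most $2q$ in absolute value, so
\begin{equation}\label{cov}
|\Cov(\xi,f(X_i))|\le4(q\wedge a_j).
\end{equation}
Let $U_l$ be the sum of the centred terms with $(l-1)m<i\le lm\wedge n$, and let $U_l'=\E(U_l\mid X_t,\ t\le(l-2)m)$. By \eqref{cov}, $\sum_l\E U_l^2\le8n\sum_{j<m}q\wedge a_j$. Taking $\xi=\operatorname{sign}U_l'$ in \eqref{cov} gives $\sum_l\E|U_l'|\le4n(q\wedge a_m)$. The variables $U_l-U_l'$ with $l$ of a given parity are orthogonal, and $\E(U_l-U_l')^2\le\E U_l^2$. Hence $\E|\sum_l(U_l-U_l')|\le(2\sum_l\E U_l^2)^{1/2}$. Adding the two bounds proves the lemma.
\end{proof}

\subsection{A formula for the coverage}

In this subsection the law of $\mathbf X$ may depend on $n$, its marginal being always $F$, and $n$ may run through a subsequence. Call a sequence of functions $(f_n)$ \emph{admissible} if $|f_n|\le C\ind_{(v_n,\infty)}$ for some $v_n\sim u_n$. Call it \emph{narrow} if $|f_n|\le C\ind_{(v_n,v_n']}$ for some $v_n\le v_n'$, both asymptotic to $u_n$. Put
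\[
W_n(f_n)=\frac{\bar G(u_n)}{\sqrt k}\sum_{i=1}^n\{f_n(X_i)-\E f_n(X_1)\},\qquad W_n=W_n\big(\psi^\circ_{u_n}/\bar G(u_n)\big).
\]
We use the condition
\begin{equation}\label{T}
W_n(f_n)=O_\PP(1)\ \text{ for all admissible }(f_n),\qquad W_n(f_n)=o_\PP(1)\ \text{ for all narrow }(f_n).
\end{equation}
Let $\Psi_\theta(w)=\Phi(z_\theta-w)-\Phi(-z_\theta-w)$. This function is even and strictly decreasing in $|w|$, and $\Psi_\theta(0)=1-\theta$.

\begin{lemma}\label{lem2}
Assume \eqref{bias} and \eqref{T}. Then $Z_{n,n-k}/u_n\to1$ in probability, and
\[
\frac{\sqrt{kp}}{\alpha}(\hat\alpha-\alpha)=\xi_n+\frac{W_n}{\sqrt p}+o_\PP(1),\qquad\text{where}\quad\sup_x|\PP(\xi_n\le x\mid\mathbf X)-\Phi(x)|=o_\PP(1).
\]
Each $I\in\{I_{ML},I_B,I_{EL}\}$ satisfies $\PP(\alpha\in I)=\E\Psi_\theta(W_n/\sqrt p)+o(1)$.
\end{lemma}

\begin{proof}
For square-integrable $\varphi$,
\begin{equation}\label{dec}
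\sum_{i=1}^n\{\varphi(X_i,Y_i)-\E\varphi\}=\sum_{i=1}^n\{\varphi(X_i,Y_i)-\varphi^\circ(X_i)\}+\sum_{i=1}^n\{\varphi^\circ(X_i)-\E\varphi\}.
\end{equation}
Given $\mathbf X$, the terms of the first sum on the right are independent and centred. Its variance is thus at most $n\E\varphi^2$. The second sum is $\sqrt k\,W_n(\varphi^\circ/\bar G(u_n))$. For the functions in \eqref{dom}, taken at a level $v_n\sim u_n$, it follows that
\begin{equation}\label{lln}
\sum_{i=1}^n\varphi(X_i,Y_i)=n\E\varphi+O_\PP(\sqrt k),\qquad \sum_{i=1}^n\varphi^\circ(X_i)=n\E\varphi+O_\PP(\sqrt k).
\end{equation}

\emph{Step 1: the deterministic threshold.} Let $\xi_n=(kp)^{-1/2}\sum_i\{\psi_{u_n}(X_i,Y_i)-\psi^\circ_{u_n}(X_i)\}$. Then
\[
kp\Var(\xi_n\mid\mathbf X)=\sum_i(\psi_{u_n}^2)^\circ(X_i)-\sum_i\psi^\circ_{u_n}(X_i)^2 .
\]
The first sum is $kp+o_\PP(k)$ by \eqref{mom} and \eqref{lln}. The second has mean at most $Ck\bar G(u_n)=o(k)$ by \eqref{dom}. The conditional absolute third moments of the summands of $\sqrt{kp}\,\xi_n$ add up to $O_\PP(k)$, again by \eqref{dom}. The Berry--Esseen inequality, applied given $\mathbf X$, proves the claim about $\xi_n$. By \eqref{dec} and \eqref{nobias},
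\begin{equation}\label{Sun}
S(u_n)/\sqrt{kp}=\xi_n+W_n/\sqrt p+o(1).
\end{equation}

\emph{Step 2: the random threshold.} Let $v\le v'$ be deterministic and both asymptotic to $u_n$. For $Q\in\{N,D,T\}$ let $\varphi=\psi^Q_v-\psi^Q_{v'}$. We have $\E\varphi^2\le\bar H(v)-\bar H(v')$ for $Q=N,D$, and $\E\varphi^2\le\bar H(v)\log^2(v'/v)$ for $Q=T$. So $n\E\varphi^2=o(k)$. In the three cases, respectively,
\begin{gather*}
\varphi^\circ=\bar G(v)\ind_{(v,v']}+\{\bar G(v)-\bar G(v')\}\ind_{(v',\infty)},\qquad \varphi^\circ=\bar G\,\ind_{(v,v']},\\
0\le\varphi^\circ\le\bar G(v)\log(v'/v)\ind_{(v,\infty)}.
\end{gather*}
Thus $\varphi^\circ/\bar G(u_n)$ is a narrow sequence plus $o(1)$ times an admissible one. By \eqref{T} and \eqref{dec},
\begin{equation}\label{incr}
Q(v)-Q(v')=\E\{Q(v)-Q(v')\}+o_\PP(\sqrt k).
\end{equation}

For real $x$, choose $u_n(x)$ with $n\bar H(u_n(x))=k+x\sqrt k$ and $u_n(0)=u_n$. Then $u_n(x)\sim u_n$, and \eqref{incr} gives $N(u_n(x))=N(u_n)+x\sqrt k+o_\PP(\sqrt k)$. Also $N(u_n)=k+O_\PP(\sqrt k)$. Hence, for large fixed $K$, the event $N(u_n(-K))\le k<N(u_n(K))$ has lower limiting probability as close to one as we wish. On this event $u_n(K)<Z_{n,n-k}\le u_n(-K)$, so $Z_{n,n-k}/u_n\to1$ in probability.

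Cut $[-K,K]$ by a finite grid of mesh at most $\epsilon$. On the event above there are adjacent grid thresholds with $v<Z_{n,n-k}\le v'$. Even in the presence of ties,
\[
D(v')\le D_k\le D(v),\qquad T(v')\le T_k\le T(v).
\]
For each pair of adjacent grid thresholds, $\E\{D(v)-D(v')\}\le\epsilon\sqrt k$. By \eqref{nobias} it follows that $\alpha\E\{T(v)-T(v')\}\le\epsilon\sqrt k+o(\sqrt k)$. By \eqref{incr} and \eqref{nobias}, $S(v)=S(u_n)+o_\PP(\sqrt k)$ at every grid threshold. Using \eqref{incr} once more, we obtain on our event
\[
|D_k-\alpha T_k-S(u_n)|\le2\epsilon\sqrt k+o_\PP(\sqrt k).
\]
Since $\epsilon$ and $K$ are arbitrary, \eqref{Sun} yields
\[
\zeta_n:=\frac{D_k-\alpha T_k}{\sqrt{kp}}=\xi_n+\frac{W_n}{\sqrt p}+o_\PP(1)=O_\PP(1).
\]
The same bracketing, with \eqref{mom} and \eqref{lln}, gives $D_k/k\to p$ in probability, and hence $T_k/k\to p/\alpha$. The expansion of $\hat\alpha$ follows.

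\emph{Step 3: the intervals.} Taylor's formula gives $R(\alpha)=\zeta_n^2+o_\PP(1)$.

The gamma density with shape $r$ and rate $1$ is unimodal. After standardization it converges locally uniformly to the normal density as $r\to\infty$. Its highest density interval therefore has endpoints $r\pm(z_\theta+o(1))\sqrt r$. We have $\alpha\in I_B$ exactly when $\alpha T_k$ lies in this interval with $r=D_k$.

For $I_{EL}$, put $g_i=\delta_{[n-i+1]}-\alpha V_i$ and choose $v$ with $n\bar H(v)=k+k^{3/4}$. By \eqref{lln}, with probability tending to one, the observations above $v$ consist of the top $k$ and at most $2k^{3/4}$ others. Also
\[
\sum_i\psi_v(X_i,Y_i)^2=kp+o_\PP(k),\qquad\sum_i|\psi_v(X_i,Y_i)|^3=O_\PP(k).
\]
By H\"older's inequality, the other observations contribute $o_\PP(k)$ to the sum of squares. Each $g_i$ differs from the corresponding value of $\psi_v$ by $\alpha\log(Z_{n,n-k}/v)=o_\PP(1)$. Hence
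\[
\sum_{i\le k}g_i^2=kp+o_\PP(k),\qquad\max_{i\le k}|g_i|=O_\PP(k^{1/3}).
\]
We conclude by the usual argument \citep{Owe01}. With probability tending to one the $g_i$ take both signs, since otherwise $\sum g_i^2\le\max|g_i|\,|\sum g_i|=o_\PP(k)$. By Lagrange duality, $\ell(\alpha)/2$ is then the maximum of the concave function $x\mapsto\sum_i\log(1+xg_i/\sqrt{kp})$. This function equals $x\zeta_n-x^2/2+o_\PP(1)$, uniformly on compact sets. So $\ell(\alpha)=\zeta_n^2+o_\PP(1)$.

For each of the three intervals and each $\epsilon>0$, outside an event of vanishing probability,
\[
\{|\zeta_n|\le z_\theta-\epsilon\}\subset\{\alpha\in I\}\subset\{|\zeta_n|\le z_\theta+\epsilon\}.
\]
As $W_n$ is a function of $\mathbf X$, conditioning on $\mathbf X$ gives the coverage formula.
\end{proof}

\subsection{Properties of storm processes}

\begin{lemma}\label{lem3}
The sequence \eqref{storm} is stationary with marginal $F$. For $j\ge1$, the left side of \eqref{mix} is at most $2\Lambda\{d>j\}$.
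\end{lemma}

\begin{proof}
Stationarity is clear. The levels of the storms covering a given time form a Poisson process with intensity $\mu$. This measure has infinite total mass and finite tails, so the maximum exists and $\PP(X_i\le x)=e^{-\bar\mu(x)}=F(x)$.

A storm that meets both $(-\infty,0]$ and $[j,\infty)$ covers $0$ and $j$. The mean number of such storms is $\int d^{-1}(d-j)^+\dd\Lambda\le\Lambda\{d>j\}$. Recompute $(X_i)_{i\ge j}$ with these storms replaced by an independent copy. The result has the same law and is independent of $(X_i)_{i\le0}$. It differs from the original with probability at most $2\Lambda\{d>j\}$, which proves the bound.
\end{proof}

Let $e(t,d)$ be the number of times in $\{1,\dots,n\}$ covered by a storm $(t,x,d)$. Put $J(f)=\sum_{\text{storms}}e(t,d)f(x)$ and
\[
W_n'=k^{-1/2}\{J(\psi^\circ_{u_n})-\E J(\psi^\circ_{u_n})\},\qquad \kappa_n(d)=\frac1{nd}\sum_{t\in\mathbb Z}e(t,d)^2 .
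\]
We have $\sum_te(t,d)=nd$ and $e(t,d)\le d$, with equality for at least $n-d$ values of $t$. Therefore
\begin{equation}\label{kappa}
d(1-d/n)\le\kappa_n(d)\le d .
\end{equation}

\begin{lemma}\label{lem4}
Consider storm processes with nondecreasing duration functions $L_n$ such that
\[
\omega_n:=\frac{\bar G(u_n)}{\bar F(u_n)}\int_{u_n}^\infty L_n\dd\mu=O(1).
\]
Then \eqref{T} holds, $W_n=W_n'+o_\PP(1)$, and
\begin{equation}\label{varW}
\Var W_n'=\frac{\bar G(u_n)}{\bar F(u_n)}\int_{u_n}^\infty h_{u_n}(x/u_n)^2\,\kappa_n(L_n(x))\,\mu(\mathrm dx).
\end{equation}
\end{lemma}

\begin{proof}
Let $|f|\le\ind_{(v,\infty)}$ with $v\sim u_n$. The variance of a Poisson sum is
\begin{equation}\label{varJ}
\Var J(f)=n\int f^2\kappa_n(L_n)\dd\mu\le n\int f^2L_n\dd\mu .
\end{equation}
Since $n\bar G(u_n)^2/k=\bar G(u_n)/\bar F(u_n)$, this gives \eqref{varW}.

To control overlaps we use the Poincar\'e inequality \citep[Theorem 18.7]{LP17}. It states that the variance of a square-integrable function of a Poisson process is at most the integral, against the intensity, of the mean squared change caused by adding one point. Apply it to $\sum_{i\le n}f(X_i)-J(f)$. Adding a storm of level at most $v$ changes nothing. Now add a storm $(t,x,d)$ with $x>v$. At a covered time with $X_i\le v$, both terms increase by $f(x)$. At any other covered time, their difference changes by at most $1$. By the Cauchy--Schwarz inequality, the mean squared change is at most $e(t,d)^2\bar F(v)$. Thus
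\begin{equation}\label{poinc}
\Var\Big\{\sum_{i\le n}f(X_i)-J(f)\Big\}\le n\bar F(v)\int_v^\infty L_n\dd\mu .
\end{equation}

Because $L_n$ is nondecreasing, for $v'\ge v$ we have
\[
\int_v^\infty L_n\dd\mu\le\max\Big\{1,\frac{\bar\mu(v)}{\bar\mu(u_n)}\Big\}\int_{u_n}^\infty L_n\dd\mu,\qquad
\int_v^{v'}L_n\dd\mu\le\Big(1-\frac{\bar\mu(v')}{\bar\mu(v)}\Big)\int_v^\infty L_n\dd\mu .
\]
Multiply \eqref{varJ} and \eqref{poinc} by $\bar G(u_n)^2/k$, and recall that $\bar\mu\sim\bar F$. The first variance becomes $O(1)$ for admissible sequences and $o(1)$ for narrow ones. The second becomes $O(\bar F(u_n))=o(1)$. This proves the remaining claims.
\end{proof}

\subsection{Proofs of the results of Section \ref{sec3}}

\begin{proof}[Proof of Theorem \ref{th1}(i)]
Take any sequence of laws in $\mathcal M(F,\mathbf a)$ and any admissible $(f_n)$. Apply Lemma \ref{lem1} to $f_n/C$, with $q=2\bar F(u_n)$ and $m=m_n$. By \eqref{Delta} and the monotonicity of $\mathbf a$,
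\[
\sum_{j<m}q\wedge a_j\le\frac{2\bar F(u_n)\Delta_n}{\bar G(u_n)},\qquad q\wedge a_m\le\frac1m\sum_{j<m}q\wedge a_j\le\frac{2\bar F(u_n)\Delta_n}{\sqrt k}.
\]
As $n\bar F(u_n)\bar G(u_n)=k$, we get $\E|W_n(f_n)|\le C(\sqrt{\Delta_n}+\Delta_n)\to0$. So \eqref{T} holds and $W_n=o_\PP(1)$. Lemma \ref{lem2} gives both limits. The convergence of the coverage is uniform because the sequence of laws was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(ii)]
We work along a subsequence on which $\Delta_n\ge c>0$.

\emph{Step 1: a process depending on $n$.} Let $r_n$ be the least integer such that
\[
\bar G(u_n)\sum_{j<r_n}\min\{1,a_j/\bar F(u_n)\}\ge c .
\]
Then $r_n\le m_n$. The left side tends to $c$, because each term adds at most $\bar G(u_n)$. Define
\[
L^*(x)=1+\#\{j\ge1:a_j\ge2\bar\mu(x)\},\qquad L_n=L^*\wedge r_n .
\]
These functions are finite and nondecreasing. Since $\bar\mu$ is continuous, $\mu\{L^*>j\}=a_j/2$ for $j\ge1$. Therefore
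\[
\int_{u_n}^\infty L_n\dd\mu=\bar\mu(u_n)+\sum_{1\le j<r_n}\min\{\bar\mu(u_n),a_j/2\},
\]
and $c/3\le\omega_n\le2c$. Lemmas \ref{lem4} and \ref{lem2} thus apply to the storm processes with duration functions $L_n$.

Choose $z_0$ with $h(z_0)<-\alpha/(2\beta)$. By monotonicity, $h_{u_n}\le-\alpha/(2\beta)$ on $[z_0,\infty)$ for large $n$. We also have $L_n/n\le m_n/n\le\bar F(u_n)/\sqrt k+1/n\to0$, and
\[
\int_{z_0u_n}^\infty L_n\dd\mu\ge\frac{\bar\mu(z_0u_n)}{\bar\mu(u_n)}\int_{u_n}^\infty L_n\dd\mu .
\]
By \eqref{kappa} and \eqref{varW}, $\Var W_n'$ stays between two positive constants. The contribution of one storm to $W_n'$ is at most $Cm_n\bar G(u_n)/\sqrt k=O(1)$ in absolute value. So the fourth cumulant of this Poisson sum is $O(\Var W_n')$, and $\E(W_n')^4=O(1)$. The Paley--Zygmund inequality gives $\PP(|W_n'|\ge2\eta)\ge2\eta$ for some $\eta>0$. Hence $\PP(|W_n|\ge\eta)\ge\eta$ for large $n$, and Lemma \ref{lem2} yields
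\begin{equation}\label{under}
\PP(\alpha\in I)\le1-\theta-\eta\{\Psi_\theta(0)-\Psi_\theta(\eta/\sqrt p)\}+o(1).
\end{equation}

\emph{Step 2: a single process.} Choose a further subsequence $(n_i)$ so sparse that $x_i=u_{n_i}/2$ increases and $n_i\bar\mu(x_{i+1})\to0$. Put $L=1$ up to $x_1$, and $L=L_{n_i}$ on $(x_i,x_{i+1}]$. Since $L\le L^*$, Lemma \ref{lem3} shows that the storm process with duration function $L$ belongs to $\mathcal M(F,\mathbf a)$.

Couple it with the process for $L_{n_i}$, using the same censoring variables and the same storms with levels in $(x_i,x_{i+1}]$. With probability at least $1-2n_i\bar\mu(x_{i+1})$, neither process has a higher storm meeting $\{1,\dots,n_i\}$. The two censored samples of size $n_i$ then have the same observations above $x_i$. By Lemma \ref{lem2}, these include the top $k+1$ observations with probability tending to one. In that case the two samples give the same intervals. So \eqref{under} holds along $(n_i)$ for the single process.
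\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
Let $a_j\asymp j^{-s}$, $0<q\le1$ and $j_0=q^{-1/s}$. Comparison with an integral gives
\begin{equation}\label{sums}
\sum_{j<m}\min\{1,a_j/q\}\asymp
\begin{cases}
m,& m\le j_0,\\
j_0,& m>j_0,\ s>1,\\
j_0\{1+\log(m/j_0)\},& m>j_0,\ s=1,\\
j_0^sm^{1-s},& m>j_0,\ s<1.
\end{cases}
\end{equation}
The upper bounds need only $a_j=O(j^{-s})$. In (i) we obtain $\Delta_n\le C\bar G(u_n)\bar F(u_n)^{-1/s}$. This tends to zero because $\bar G\bar F^{-1/s}$ is regularly varying with negative index.

In (ii), $u_n\asymp(n/k)^{1/(\alpha+\beta)}$, $m_n\asymp\sqrt k\,u_n^\beta$ and $j_0\asymp u_n^{\alpha/s}$. By \eqref{sums}, $\Delta_n\ge C^{-1}\min(\sqrt k,u_n^{\alpha/s-\beta})$, so $s>\alpha/\beta$ is necessary. If $s>\alpha/\beta$, then $m_n/j_0\to\infty$, and $\Delta_n$ has the order of
\[
u_n^{\alpha/s-\beta}\quad(s>1),\qquad u_n^{\alpha-\beta}\log(ku_n)\quad(s=1),\qquad u_n^{\alpha-s\beta}k^{(1-s)/2}\quad(s<1).
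\]
Substituting the order of $u_n$ gives the stated conditions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Under the normalized restriction of $\mu$ to $(u_n,\infty)$, the variable $z=x/u_n$ converges in law to the Pareto law with index $\alpha$. Its moments of every order below $\alpha$ are bounded. Locally uniformly in $z\ge1$,
\[
\bar G(u_n)L(u_nz)\to\lambda z^\beta,\qquad L(u_nz)/n\to0 .
\]
Potter's bounds give $\bar G(u_n)L(u_nz)\le Cz^{\beta'}$ for a fixed $\beta'\in(\beta,\alpha)$, so these functions are uniformly integrable. Hence $\omega_n=O(1)$ and Lemma \ref{lem4} applies. Put $s=\alpha/\beta>1$ and substitute $w=z^{-\beta}$. By \eqref{kappa} and \eqref{varW},
\[
\Var W_n'\to\lambda\int_1^\infty z^\beta h(z)^2\alpha z^{-\alpha-1}\dd z=\lambda\int_0^1\{(1+s)w-s\}^2sw^{s-2}\dd w=\frac{\lambda s}{s-1}=\frac{\lambda p}{2p-1}.
\]
For fixed $K$, each storm of level at most $Ku_n$ contributes $O(k^{-1/2})$ to $W_n'$. The cumulants of order three and higher of this part of $W_n'$ therefore tend to zero. By uniform integrability, the variance of the remaining part tends to zero as $K\to\infty$, uniformly in large $n$. So $W_n/\sqrt p\xrightarrow{\mathcal D}\mathcal N(0,\lambda/(2p-1))$. By Lemma \ref{lem2}, $\xi_n$ is asymptotically standard normal and independent of $W_n$. This gives the limit law and the limiting coverage.

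By Lemma \ref{lem3}, the mixing coefficient at lag $j$ is at most $2\mu\{x:\bar G(x)<\lambda/j\}$. For power tails this is $O(j^{-\alpha/\beta})$.
\end{proof}

\subsection{Proofs of the results of Section \ref{sec4}}

\begin{proof}[Proof of Theorem \ref{th3}]
The function $n^*$ is finite, nondecreasing and unbounded, so $t_n$ is finite and tends to infinity. For a threshold $u>1$, let $m=\#\{j\ge0:a_j>u^{-\alpha_0-\tau}\}\ge1$ and $M=M(u)$. Then
\begin{equation}\label{mM}
a_m\le u^{-\alpha_0-\tau},\qquad M=\sum_{j<m}\min\{1,a_ju^{\alpha_0}\}\ge mu^{-\tau}.
\end{equation}

\emph{Upper bound.} Take $u=t_n/2$, so that $n^*(u)\le n$. Uniformly over $\mathcal F$ we have $\bar F(u)\ge u^{-\alpha_0}/4$, $b(u)\le Cu^{-\tau}$ and
\[
\E T(u)\ge n\bar H(2u)\log2\ge C^{-1}n\bar H(u).
\]
The constants in \eqref{dom} and \eqref{biasbound} depend only on $G$ and $\alpha_0$. For $Q\in\{D,T\}$, use \eqref{dec}, \eqref{dom} and Lemma \ref{lem1} with $q=\bar F(u)$. This gives
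\[
\frac{\E|Q(u)-\E Q(u)|}{n\bar H(u)}\le C\Big\{\Big(\frac{u^{\alpha_0}}{n\bar G(u)}\Big)^{1/2}+\Big(\frac{u^{\alpha_0}M}n\Big)^{1/2}+a_mu^{\alpha_0}\Big\}\le Cu^{-\tau}.
\]
Together with \eqref{biasbound}, it shows that $\E|S(u)|\le Cn\bar H(u)u^{-\tau}$. It also shows that $\PP\{T(u)<\E T(u)/2\}\to0$ uniformly over $\mathcal P$. Since $D(u)/T(u)-\alpha=S(u)/T(u)$, Markov's inequality yields a constant $K$ such that the interval $D(u)/T(u)\pm Ku^{-\tau}$ has coverage at least $1-\theta$ throughout $\mathcal P$ for large $n$.

\emph{Lower bound.} Take $u=2t_n$, so that $n^*(u)>n$. Put $q=u^{-\alpha_0}$ and $\epsilon=\eta u^{-\tau}$, where $0<\eta<\min(1,B\tau,\alpha_0/4)$ will be fixed below. The constants $C$ do not depend on $\eta$. We use a two-piece Pareto alternative, as \citet{CK15} do for independent data:
\[
\bar F_0(x)=x^{-\alpha_0},\qquad \bar F_1(x)=x^{-\alpha_0}\max(1,x/u)^\epsilon,\qquad x\ge1 .
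\]
The law $F_1$ has tail index $\alpha_1=\alpha_0-\epsilon$ and constant $c=u^{-\epsilon}\to1$. The quantity $c^{-1}x^{\alpha_1}\bar F_1(x)-1$ vanishes for $x\ge u$. For $x<u$ it equals $(u/x)^\epsilon-1$, which by Bernoulli's inequality is at most $(\epsilon/\tau)(u/x)^\tau\le Bx^{-\tau}$. Hence $F_0,F_1\in\mathcal F$.

We construct $\PP_i\in\mathcal M(F_i,\mathbf a)$, $i=0,1$, such that the laws of the observations have $\chi^2$ divergence at most $\exp(C\eta^2)-1$.

\emph{Case 1: $M\le1/\bar G(u)$.} Here $n^*(u)>n$ gives $nq\bar G(u)\epsilon^2\le2\eta^2$. Take i.i.d.\ sequences. The likelihood ratio of one observation is $1$ if $Z\le u$, and $(1-\epsilon/\alpha_0)^\delta(Z/u)^\epsilon$ otherwise. It differs from $1$ by at most $C\epsilon(X/u)^{\alpha_0/4}\ind\{X>u,Y>u\}$. The $\chi^2$ divergence for one observation is therefore at most $Cq\bar G(u)\epsilon^2$. The claim follows by independence.

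\emph{Case 2: $M>1/\bar G(u)$.} Here $nq\epsilon^2\le2\eta^2M$. Let $\mu_i$ be the measure with tail $-\log F_i$, and write $\mathrm d\mu_1/\mathrm d\mu_0=1+g$. Then $g=0$ on $(1,u]$. For $x>u$,
\[
1+g(x)=\Big(1-\frac\epsilon{\alpha_0}\Big)\Big(\frac xu\Big)^\epsilon\,\frac{F_0(x)}{F_1(x)},\qquad 1\le\frac{F_0(x)}{F_1(x)}\le1+C\epsilon .
\]
Thus $|g(x)|\le C\epsilon(x/u)^{\alpha_0/4}$. Using also $F_0(u)=F_1(u)$, we get
\begin{equation}\label{g}
g\ge-\epsilon/\alpha_0,\qquad\int g\dd\mu_0=0,\qquad\int g^2\dd\mu_0\le Cq\epsilon^2 .
\end{equation}
Let $\pi$ be the law on $\{1,\dots,m\}$ with $\pi\{d>j\}=\frac14\min(1,a_j/q)$ for $1\le j<m$. Its mean $\bar d$ is at least $M/4$. Let $\Lambda_0$ have first marginal $\mu_0$, give duration $1$ to levels $x\le u$, and equal $\mu_0\otimes\pi$ on $\{x>u\}$. Define $\Lambda_1$ by
\[
\frac{\mathrm d\Lambda_1}{\mathrm d\Lambda_0}(x,d)=1+\frac{d}{\bar d}\,g(x).
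\]
This places most of the perturbation on the long storms, of which the sample contains few. By \eqref{mM} and \eqref{g}, the density is at least $1-4\eta/\alpha_0>0$. The first marginal of $\Lambda_1$ is $\mu_1$. Since $\int g\dd\mu_0=0$ and $\mu_0(u,\infty)\le2q$,
\[
\Lambda_1\{d>j\}=\Lambda_0\{d>j\}=\mu_0(u,\infty)\,\pi\{d>j\}\le a_j/2,\qquad j\ge1 .
\]
By Lemma \ref{lem3}, the corresponding storm processes have laws $\PP_i\in\mathcal M(F_i,\mathbf a)$.

The storms of level at most $u$ and the censoring variables have the same law in both models. It remains to compare the storms above $u$ that meet $\{1,\dots,n\}$. For Poisson processes with finite intensities $(1+\gamma)\nu$ and $\nu$, the $\chi^2$ divergence is $\exp(\int\gamma^2\dd\nu)-1$. Here the exponent is
\[
\int\frac{n+d-1}d\Big(\frac{d\,g(x)}{\bar d}\Big)^2\dd\Lambda_0\le\frac{n+m}{\bar d}\int g^2\dd\mu_0\le C\frac{(n+m)q\epsilon^2}M\le C\eta^2,
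\]
where the term with $m$ is bounded by means of \eqref{mM}. Passing to the observations cannot increase the divergence, so the claim holds in this case too.

Finally, fix $\eta$ so small that the laws of the observations are at total variation distance at most $(1-2\theta)/2$. Under $\PP_0$, any interval with coverage at least $1-\theta$ on $\mathcal P$ contains both $\alpha_0$ and $\alpha_1$ with probability at least $(1-2\theta)/2$. Its expected length is therefore at least $\eta(2t_n)^{-\tau}(1-2\theta)/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Apply \eqref{sums} with $j_0=u^{\alpha_0/s}$ and $m\asymp u^{(\alpha_0+\tau)/s}$. The order of $M(u)$ is $u^{\alpha_0/s}$ for $s>1$, $u^{\alpha_0}\log u$ for $s=1$, and $u^{(\alpha_0+\tau)/s-\tau}$ for $s<1$. Hence $n^*(u)\asymp u^{\alpha_0+\beta^*+2\tau}$, with an extra factor $\log u$ when $s=1$ and $\beta\le\alpha_0$. Inverting this relation and applying Theorem \ref{th3} gives the result.
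\end{proof}

\end{document}
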